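# Equilibria Limit the Stable Approximation of Model Error by Leak-Free Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levine and Stuart proved that the hybrid recurrent neural network (RNN) $\dot x=f_0(x)+Cr$, $\dot r=\sigma(Ar+Bx+c)$ approximates memory-dependent model error on finite time intervals. They also observed that the invariant manifold behind their proof need not attract. We study how much of their theorem survives when stability is required. Vector fields are smooth, and $\sigma$ is smooth, with positive derivative and a zero. Our constructions also need nonzero Taylor coefficients of $\sigma^{-1}$: either the odd ones, as for $\tanh$, or all of them, as for $\tanh-\frac12$.

First, we ask when the dynamics on a trapping region can be placed, with arbitrarily small $C^1$ error, on an attracting invariant manifold of the RNN. Suppose that $f_0$ is affine, the equilibria are nondegenerate and all the coefficients are nonzero. Then this is possible if and only if the region contains at most one equilibrium. For every $f_0$, some model error obeys a positive lower bound that is independent of the width. With affine $f_0$ and the third component observed, the Lorenz '63 attractor can be embedded using $\tanh-\frac12$, but not using $\tanh$.

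Secondly, a hidden oscillator removes the obstruction, for every $f_0$ and already for $\tanh$. On compact subsets of basins of hyperbolic sinks, an open set of weights is then accurate for all time. For obstructed sinks and bounded $\sigma$, only a null set of weights can achieve this with a convergent hidden velocity.

Finally, for both activations above we determine exactly which continuous functionals of bounded Lipschitz input histories can be approximated by networks with the echo state property. On memoryless model error, these networks do no better than affine regression.

## 1. Introduction

### 1.1. Background and Literature Review

A hybrid model adds a learned correction to an imperfect mechanistic vector field $f_0$. When the error comes from unobserved variables, the correction needs memory. Levine and Stuart [LS, Theorem 5.6] show that a linearly coupled RNN can supply this memory to any accuracy, on a finite time interval and from a suitably chosen hidden state.

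Their proof treats the model error as an additional unknown, and the true system becomes an invariant manifold of a larger one. In their Lorenz '63 examples this manifold is only neutrally stable. A wrong initialization changes the invariant measure, and integration error eventually destroys the attractor [LS, Section 6.4]. They suggest constraining the latent dynamics to be stable, and they propose a reservoir computing variant [LS, Section 7 and Remark 5.9]. This paper measures the approximation power that such constraints leave. Two lines of earlier work are relevant.

#### 1.1.1. Approximation by RNNs

Most approximation theory in continuous time concerns networks with a leak term $-\alpha r$. Finite-time universality goes back to [FN], and [HR] treats infinite horizons for stable targets. Álvarez-López, Ortega and Rossmannek [AOR] recently proved that contracting leaky networks approximate every fading-memory filter on compact sets of histories. See [GO, HHD] for discrete time.

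The network in [LS] has no leak, a feature that it shares with antisymmetric RNNs [CCHC] and Euler state networks [G]. The omission does not affect finite-time universality. We show that it does affect universality under stability requirements. In particular, the analogue of the theorem in [AOR] is false.

#### 1.1.2. Realization of Flows

Slow manifolds are an established tool for realizing prescribed vector fields in leaky networks [V]. The closest leak-free results concern Lotka–Volterra systems, which correspond to $\sigma(s)=e^s-1$. It is classical that these have at most one isolated interior equilibrium [HS], and our lower bounds start from the same observation. Lotka–Volterra systems can nevertheless imitate very general flows [KV, AFP]. In those constructions, as in [LS], no attraction towards the embedded manifold is obtained. Obtaining it is our main technical task.

### 1.2. Our Contributions

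The hypotheses on $\sigma$ are defined in Section 2.2.

1. We prove a lower bound, independent of the width, on the error of any stable embedding. It applies when the model error is not affine across the nondegenerate equilibria, or when $f_0$ is affine and there are two such equilibria (Theorem 3.1).

2. For every $f_0$, we construct stable embeddings when there is no equilibrium and $\sigma$ is odd-complete, and when there is one nondegenerate equilibrium and $\sigma$ is complete (Theorem 3.2). For affine $f_0$, complete $\sigma$ and nondegenerate equilibria, this matches the lower bound.

3. For odd-complete $\sigma$, we show that a hidden oscillator restores universality, and that it gives accuracy for all time on compact subsets of basins of sinks. For obstructed sinks, bounded $\sigma$ and almost all weights, persistent hidden oscillation is necessary (Theorem 3.6).

4. We characterize the functionals that can be approximated under the echo state property, when $\sigma$ is complete, or is odd and odd-complete (Theorem 3.8).

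Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to a double well and to Lorenz '63, and Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2. Dynamical Systems Setting

### 2.1. The True System and the Hybrid RNN

The true state is $w=(x,y)\in\mathbb R^n$, where $n=d_x+d_y$ and only $x=\Pi w$ is observed. It solves

$$\dot w=F(w),\qquad F(x,y)=\bigl(f_0(x)+m^\dagger(x,y),\ g^\dagger(x,y)\bigr).\tag{2.1}$$

The maps $f_0,m^\dagger,g^\dagger$ are $C^\infty$, and $m^\dagger$ is the model error. The case $d_y=0$ is allowed. The hybrid RNN has state $u=(x,r)\in\mathbb R^{d_x+d_r}$ and parameters $\theta=(A,B,C,c)$. With $\sigma$ acting componentwise, it reads

$$\dot x=f_0(x)+Cr,\qquad \dot r=\sigma(Ar+Bx+c).\tag{2.2}$$

A compact set $K$ is a *trapping region* if solutions of (2.1) that start in $K$ lie in its interior for all $t>0$. An equilibrium is *nondegenerate* if $DF$ is invertible there. It is a *sink* if $DF$ is Hurwitz there, meaning that all eigenvalues have negative real part.

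### 2.2. Activation Functions

The following is assumed throughout.

**Assumption 1.** The function $\sigma\in C^\infty(\mathbb R)$ satisfies $\sigma'>0$ and has a zero.

Without a zero, no solution of (2.2) would be bounded in forward time. After absorbing an affine change of argument into $(A,B,c)$, we take $\sigma(0)=0$ and $\sigma'(0)=1$. Put $\psi=\sigma^{-1}$. We call $\sigma$

- *odd-complete* if $\psi^{(j)}(0)\ne0$ for every odd $j$;
- *complete* if $\psi^{(j)}(0)\neq0$ for every $j\ge1$.

For $|\beta|<1$, the $j$-th derivative at $0$ of the inverse of $\tanh-\beta$ is

$$\tfrac12(j-1)!\,\bigl((1-\beta)^{-j}-(-1)^j(1+\beta)^{-j}\bigr).$$

Thus $\tanh$ is odd-complete, and $\tanh-\beta$ is complete for $0<|\beta|<1$. Both are admissible in [LS].

### 2.3. Stable Embeddings

**Definition 2.1.** Let $K$ be a trapping region. The RNN *stably embeds* $(F,K)$ with accuracy $\delta$ if there are an open set $\mathcal U\supset K$, a $C^1$ embedding $\iota=(\iota_x,\iota_r):\mathcal U\to\mathbb R^{d_x+d_r}$ and a $C^1$ vector field $\tilde F$ on $\mathcal U$ with the following properties.

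- **(E1)** The map $\iota$ sends solutions of $\dot w=\tilde F(w)$ to solutions of (2.2).
- **(E2)** $\|\tilde F-F\|_{C^1(\mathcal U)}\le\delta$ and $\|\iota_x-\Pi\|_{C^1(\mathcal U)}\le\delta$.
- **(E3)** There are $\rho_0,\alpha,\Lambda>0$ such that every solution of (2.2) with $\rho:=\operatorname{dist}(u(0),\iota(K))\le\rho_0$ satisfies
$$|u(t)-\iota(\tilde w(t))|\le\Lambda\rho\, e^{-\alpha t},\qquad t\ge0,$$
for some solution $\tilde w$ of $\dot w=\tilde F(w)$ that stays in a compact subset of $\mathcal U$.

We call $(F,K)$ *stably approximable* if such an RNN exists for every $\delta>0$.

By (E1) and (E2), the output $Cr$ equals $m^\dagger+O(\delta)$ on $\iota(K)$. Property (E3) says that small initialization errors transverse to the manifold decay, and that the hidden state stays bounded. This transverse decay is what the examples of [LS, Section 6.4] lack. The width and the constants in (E3) may depend on $\delta$.

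## 3. Theory for Stable Hybrid RNNs

### 3.1. A Lower Bound at Every Width

For distinct equilibria $w_i=(x_i,y_i)$, $1\le i\le N$, of (2.1), consider two conditions.

- **(O1)** The points $(x_i,m^\dagger(w_i))\in\mathbb R^{2d_x}$ lie in no affine subspace of dimension $d_x$.
- **(O2)** The map $f_0$ is affine and $N\ge2$.

Affine $f_0$ covers purely data-driven modeling, where $f_0=0$, and both examples in [LS, Section 6.4].

**Theorem 3.1.** *Let the trapping region $K$ contain nondegenerate equilibria satisfying (O1) or (O2). Then there is $\delta_0>0$, independent of $d_r$, $\theta$ and $\sigma$, such that no RNN stably embeds $(F,K)$ with accuracy $\delta<\delta_0$. For every $f_0$, the hypothesis holds for some memoryless $m^\dagger$, with $d_x+2$ sinks as the equilibria.*

The proof is in Section 6.2.

### 3.2. A Matching Construction

**Theorem 3.2.** *Let $K$ be a trapping region, and let $f_0$ be any smooth map. Suppose that one of the following holds.*

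1. *$K$ contains no equilibrium and $\sigma$ is odd-complete.*
2. *$K$ contains exactly one equilibrium, which is nondegenerate, and $\sigma$ is complete.*

*Then for every $\delta>0$ there are $d_r$ and a nonempty open set of parameters $\theta$ for which the RNN stably embeds $(F,K)$ with accuracy $\delta$.*

**Corollary 3.3.** *Let $f_0$ be affine, let $\sigma$ be complete, and let all equilibria in the trapping region $K$ be nondegenerate. Then $(F,K)$ is stably approximable if and only if $K$ contains at most one equilibrium.*

Theorem 3.2 is proved in Section 6.3. The idea is as follows. A fast leak-free unit that tracks a signal $s(t)$ has preactivation close to $\psi(\dot s)$. Such units compute nonlinear functions of velocities, so they can implement

$$\dot p=q,\qquad \epsilon\dot q=M\bigl(H(q)-p\bigr)$$

with a constant matrix $M$. The slow dynamics is $\dot p=G(p)$, where $G=H^{-1}$.

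We therefore need a vector field $G$ that carries $F$ on an attracting manifold, is injective as a map, and has $M^{-1}DG$ Hurwitz at every point of that manifold. The last requirement is compatible with complicated dynamics, as counterexamples to the Markus–Yamabe conjecture suggest [CEGHM]. We meet all three on the image of $w\mapsto(w,w,ww^T)$. Injectivity is where the number of equilibria enters.

**Remark 3.4.** The construction reproduces one given system, and it does not transfer to modified physics. For affine $f_0$ this is a general feature of (2.2). Let $f_0(x)=L_0x+b_0$, and suppose that $J=\begin{pmatrix}L_0&C\\B&A\end{pmatrix}$ is invertible. Adding a constant force $b_1$ to $f_0$ merely translates the whole phase portrait by $-J^{-1}(b_1,0)$. Such a network predicts no bifurcation and no change of variance under constant forcing. □

### 3.3. Hidden Oscillations and Infinite Horizons

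Append to (2.1) the uncoupled oscillator

$$\dot\zeta=(1-|\zeta|^2)\zeta+(-\zeta_2,\zeta_1),\qquad\zeta\in\mathbb R^2,$$

and regard $\zeta$ as unobserved. Call the product vector field $\hat F$. The set $\hat K=K\times\{\frac12\le|\zeta|\le2\}$ is a trapping region without equilibria, so Theorem 3.2 applies.

**Corollary 3.5.** *If $\sigma$ is odd-complete, then $(\hat F,\hat K)$ is stably approximable for every system (2.1) and every trapping region $K$.*

To decide whether the oscillation is needed, we drop Definition 2.1 and return to the criterion of [LS, Theorem 5.6], now with $T=\infty$. Let $w_1,\dots,w_N$ be sinks in a trapping region $K$. Let $K_0\subset K$ be a compact set that contains them and lies in the union of their basins. For each solution of (2.1) with $w(0)\in K_0$, we ask for a solution $(x_\delta,r_\delta)$ of (2.2) such that

$$\sup_{t\ge0}|x(t)-x_\delta(t)|\le\delta.\tag{3.1}$$

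**Theorem 3.6.**

1. *Let $\sigma$ be odd-complete and $\delta>0$. There are $d_r$ and a nonempty open set of $\theta$ with the following property. For each $w(0)\in K_0$, a nonempty open set of initial states gives bounded solutions of (2.2) satisfying (3.1).*

2. *Let $\sigma$ be bounded. Suppose that the sinks satisfy (O1), or satisfy (O2) with $x_1\ne x_2$. There is $\delta_0>0$ such that the following holds for every $d_r$ and Lebesgue-almost every $\theta$. For at least one of the constant solutions $w\equiv w_i$, no solution of (2.2) for which $\dot r_\delta(t)$ converges satisfies (3.1) with $\delta<\delta_0$. Under (O2) one may take $\delta_0=|x_1-x_2|/2$.*

The proof is in Section 6.4.

**Remark 3.7.** One might repair the construction of [LS] by damping the difference between its auxiliary variable $m$ and $m^\dagger(x,y)$. This produces attraction in the variables $(x,y,m)$. However, $y$ and $m$ are only linear images of $r$, the matrix $A$ is singular, and $r$ can drift at constant speed along its kernel. Part 2 includes such drifting solutions and confines them to a null set of weights. □

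### 3.4. Reservoir Computing

Now drive the $r$-equation with a prescribed input. Fix a compact set $\Omega\subset\mathbb R^{d_x}$ and $\ell>0$. Let $\mathsf X$ be the set of $\ell$-Lipschitz paths $(-\infty,0]\to\Omega$, which is compact under locally uniform convergence.

Following [AOR], the network has the *echo state property* if, for every $x\in\mathsf X$, the $r$-equation has exactly one bounded solution on $(-\infty,0]$. Its output is then $m_\theta(x)=Cr(0)$. For $m:\mathsf X\to\mathbb R^{d_x}$, a matrix $L$ and a vector $b$, consider the following relations, in which $x,x'\in\mathsf X$ and $a$ is a constant vector.

- **(R1)** $m(x')-m(x)=La$ whenever $x'-x\equiv a$.
- **(R2)** $m(x')+m(x)=La+2b$ whenever $x'+x\equiv a$.

**Theorem 3.8.** *Let $m:\mathsf X\to\mathbb R^{d_x}$ be continuous.*

1. *If $\sigma$ is complete, then $m$ is a uniform limit of outputs of networks with the echo state property if and only if (R1) holds for some $L$.*
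2. *If $\sigma$ is odd and odd-complete, then $m$ is such a limit if and only if (R1) and (R2) hold for some $L,b$.*
3. *For every $\sigma$ and every continuous $m^\dagger:\Omega\to\mathbb R^{d_x}$,*
$$\inf_{d_r,\theta}\ \sup_{x\in\mathsf X}|m_\theta(x)-m^\dagger(x(0))|=\inf_{L,b}\ \sup_{a\in\Omega}|La+b-m^\dagger(a)|,$$
*where the first infimum is over networks with the echo state property.*

The proof is in Section 6.5. Because the bound holds for each network separately, no choice of a probability distribution on $(A,B,c)$ can improve it.

## 4. Examples

### 4.1. A Double Well

Let $\dot x=x-x^3$, with $f_0(x)=x$ and $\sigma=\tanh$. On $\Omega=[-1,1]$, the best affine approximation to $m^\dagger(x)=-x^3$ has error $\frac14$. This is therefore the optimal error for reservoirs with the echo state property, however wide.

In closed loop, for almost all weights, solutions with convergent hidden velocity miss one of the wells $x=\pm1$ by at least $1$. Yet an open set of weights follows both wells forever, to any prescribed accuracy, with a bounded hidden state.

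### 4.2. Lorenz '63 (L63)

Consider

$$\dot z_1=10(z_2-z_1),\qquad\dot z_2=28z_1-z_2-z_1z_3,\qquad\dot z_3=-\tfrac83z_3+z_1z_2 .$$

As in Example 2 of [LS, Section 6.4], we observe $x=z_3$. That example uses $f_0(x)=-\frac83x$, and we allow any affine $f_0$. The system has three equilibria, all nondegenerate.

**Proposition 4.1.** *In this setting, let $K$ be a trapping region containing the origin.*

1. *If $K$ contains another equilibrium, then $(F,K)$ is not stably approximable for any $\sigma$.*
2. *If it does not, then $(F,K)$ is stably approximable for $\sigma=\tanh-\beta$ with $0<|\beta|<1$.*
3. *In neither case is $(F,K)$ stably approximable for an odd $\sigma$, such as $\tanh$.*

Parts 1 and 2 follow from Theorems 3.1 and 3.2, and part 3 is proved in Section 6.2. Regions as in part 2 exist: by Tucker's theorem [T], the Lorenz attractor is an attracting set whose only equilibrium is the origin.

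## 5. Conclusions

The finite-time theorem of [LS] cannot in general be upgraded by making the embedded manifold attract. For affine $f_0$, complete activations and nondegenerate equilibria, the upgrade is possible exactly up to one equilibrium. Beyond that threshold, a hidden oscillator restores it.

We have not classified the approximable systems for non-affine $f_0$ with several equilibria, or for odd activations with one equilibrium. The attraction we construct is local, the weights are large, and we make no claim about training. The lower bounds concern (2.2) only. They do not apply to leaky networks, or to the general two-layer architecture trained in [LS].

## 6. Appendix

### 6.1. Preliminary Results

We use two classical theorems on invariant manifolds. All systems in them are smooth.

**Theorem A** (persistence; [F1], [HPS, Theorem 4.1]). *Consider a vector field on $\mathbb T^n\times\mathbb R^j$ of the form $\dot w=X(w,e)$, $\dot e=-\lambda e$, with $\lambda>\sup_w\|D_wX(w,0)\|$. Every sufficiently $C^1$-close vector field has an invariant graph $e=\phi(w)$, and $\phi\to0$ in $C^1$ as the perturbation tends to zero. There are $\Lambda,\alpha>0$ such that a solution starting at a small distance $\rho$ from the graph stays within $\Lambda\rho e^{-\alpha t}$ of a solution on it.*

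**Theorem B** (slow manifolds; [F2, Theorem 9.1], [J]). *Consider $\dot p=X(p,z,\epsilon)$, $\epsilon\dot z=Y(p,z,\epsilon)$. Let $h_0$ be smooth near the closure of a bounded open set $V$, with $Y(p,h_0(p),0)=0$ and $D_zY(p,h_0(p),0)$ Hurwitz there. For small $\epsilon>0$ there is a locally invariant graph $z=h_\epsilon(p)$ over $V$, and $h_\epsilon\to h_0$ in $C^1(V)$. The graph may be taken to have any prescribed finite smoothness. A solution starting at a small distance $\rho$ from the part of the graph over a given compact subset of $V$ stays within $\Lambda\rho e^{-\alpha t}$ of a solution on the graph, for as long as the latter remains over $V$. These statements hold uniformly in additional smooth parameters ranging over a compact set.*

The next three lemmas are also standard.

**Lemma 6.1.** *Let $K$ be a trapping region and $\eta>0$. For small $\delta$, every $C^1$ curve with $\operatorname{dist}(\tilde w(0),K)\le\delta$ and $|\dot{\tilde w}-F(\tilde w)|\le\delta$ stays within distance $\eta$ of $K$.*

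*Proof.* The time-one image of $K$ is a compact subset of its interior. By Gronwall's inequality, for small $\delta$ the curve is within $\eta$ of $K$ on $[0,1]$ and belongs to $K$ at time $1$. Iterate. □

**Lemma 6.2** (cf. [KKO]). *Let the matrices $A_{ij},E_j$ depend continuously on a parameter in a compact set. Suppose that $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are always Hurwitz. Then for all large $\lambda$, uniformly in the parameter, the matrix*

$$\begin{pmatrix}A_{11}&A_{12}\\ \lambda A_{21}+E_1&\lambda A_{22}+E_2\end{pmatrix}$$

*is Hurwitz.*

*Proof.* Otherwise take $\lambda\to\infty$, convergent parameters, eigenvalues $s$ with $\operatorname{Re}s\ge0$, and unit eigenvectors $(\xi,\eta)$. The second row gives

$$\eta=(s/\lambda-A_{22}-E_2/\lambda)^{-1}(A_{21}+E_1/\lambda)\xi.$$

The resolvent is uniformly bounded on the closed right half-plane, so $|\xi|$ is bounded below. The first row then bounds $s$. A subsequential limit of $s$ is an eigenvalue of $A_{11}-A_{12}A_{22}^{-1}A_{21}$ with nonnegative real part, a contradiction. □

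**Lemma 6.3** (cf. [P]). *Let $Q$ be a closed ball centered at $0$. Consider maps $q\mapsto b+W_2\psi(W_1q)$ of any width, where the components of $W_1q$ lie in the domain of $\psi$ for $q\in Q$. If $\sigma$ is complete, these maps approximate every smooth map in $C^1(Q)$. If $\sigma$ is odd-complete, they approximate every smooth odd map.*

*Proof.* For a fixed vector $a$ and small $t$, the map $t\mapsto\psi(t\,a\cdot q)$ is a smooth curve in $C^1(Q)$. Its $j$-th derivative at $0$ is $\psi^{(j)}(0)(a\cdot q)^j$, and this is a limit of difference quotients. The powers $(a\cdot q)^j$ span the homogeneous polynomials of degree $j$. Finally, polynomials are dense in $C^1(Q)$, and their odd parts are dense among odd maps. □

### 6.2. Proof of the Lower Bounds for Stable Embeddings

**Lemma 6.4.** *In Definition 2.1, let $w_*\in K$ be a zero of $\tilde F$, and let $J$ be the Jacobian of (2.2) at $u_*=\iota(w_*)$. With multiplicity, the eigenvalues of $J$ are those of $D\tilde F(w_*)$ together with eigenvalues of negative real part.*

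*Proof.* Let $\mathcal T$ be the range of $D\iota(w_*)$. Differentiating the conjugacy of flows in (E1) gives $e^{tJ}D\iota=D\iota\,e^{tD\tilde F}$ at $w_*$. Hence $\mathcal T$ is invariant and $J|_{\mathcal T}$ is similar to $D\tilde F(w_*)$.

Fix $t$ and a vector $v$. The solution starting at $u_*+sv$ equals $u_*+se^{tJ}v+o(s)$ at time $t$. Since $\iota$ is an embedding, the distance from this point to $\iota(\mathcal U)$ is $|s|\operatorname{dist}(e^{tJ}v,\mathcal T)+o(s)$. Property (E3) therefore gives

$$\operatorname{dist}(e^{tJ}v,\mathcal T)\le\Lambda e^{-\alpha t}|v|.$$

So $J$ induces a Hurwitz map on the quotient by $\mathcal T$. □

*Proof of Theorem 3.1.* Suppose that a stable embedding of small accuracy $\delta$ exists. Implied constants below depend only on $F$, $f_0$ and $K$.

The equilibria $w_i$ are interior to $K$. By (E2), $\tilde F$ has distinct nondegenerate zeros $\tilde w_i=w_i+O(\delta)$. Their images $(\tilde x_i,r_i)=\iota(\tilde w_i)$ are distinct equilibria of (2.2), and $\tilde x_i=x_i+O(\delta)$. Since $\sigma$ vanishes only at $0$,

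$$f_0(\tilde x_i)+Cr_i=0,\qquad B\tilde x_i+Ar_i+c=0.\tag{6.1}$$

By Lemma 6.4, the Jacobians

$$J_i=\begin{pmatrix}Df_0(\tilde x_i)&C\\B&A\end{pmatrix}$$

are invertible.

Under (O2), the equations (6.1) form a linear system with the invertible matrix $J_1$. It has only one solution, a contradiction.

Under (O1), note that $(B\ \ A)$ is surjective, so $\{Bx+Ar+c=0\}$ has dimension $d_x$. Its image under $(x,r)\mapsto(x,Cr)$ is an affine subspace of dimension at most $d_x$. This image contains the points

$$(\tilde x_i,-f_0(\tilde x_i))=(x_i,m^\dagger(w_i))+O(\delta).$$

By (O1), some $d_x+2$ of the points $(x_i,m^\dagger(w_i))$ are affinely independent. Affine independence is an open condition, so we have a contradiction for small $\delta$.

For the last assertion, observe that the graph of a non-affine $f_0$ contains $d_x+2$ affinely independent points $(x_i,f_0(x_i))$. If $f_0$ is affine, take any $d_x+2$ distinct points $x_i$. Put

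$$F=-\nabla\prod_i|x-x_i|^2,\qquad m^\dagger=F-f_0.$$

Each $x_i$ is a sink, a large ball is a trapping region, and (O1) or (O2) holds. □

*Proof of Proposition 4.1, part 3.* Suppose that a stable embedding of small accuracy $\delta$ exists. The origin continues to a hyperbolic zero $w_*=O(\delta)$ of $\tilde F$, with a one-dimensional unstable manifold $\tilde W$. By (E3) and Lemma 6.1, the orbits in $\tilde W$ exist for all time and stay within distance $1$ of $K$.

By Lemma 6.4, $u_*=\iota(w_*)$ is hyperbolic with one unstable eigenvalue. Its unstable manifold consists of $u_*$ and two orbits, so it equals $\iota(\tilde W)$. As $f_0$ is affine and $\sigma$ is odd, the reflection $u\mapsto2u_*-u$ sends solutions of (2.2) to solutions. It therefore preserves $\iota(\tilde W)$.

Put $\mathcal E=z_3-z_1^2/20$. Along the true flow,

$$\dot{\mathcal E}=-\tfrac83\mathcal E+\tfrac{13}{15}z_1^2.\tag{6.2}$$

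Along $\tilde W$ this gives $\dot{\mathcal E}\ge-\frac83\mathcal E-O(\delta)$. Integrating from $-\infty$ shows that $z_3\ge\mathcal E\ge-O(\delta)$ on $\tilde W$. Hence $x\ge-O(\delta)$ on $\iota(\tilde W)$.

The unstable eigenvector of the true system has $z_1\ne0$. By (6.2), the true local unstable manifold therefore contains a point with $z_3=2\eta$ for some $\eta>0$. Local unstable manifolds vary continuously with the vector field in $C^1$. For small $\delta$, the set $\iota(\tilde W)$ thus contains a point with $x\ge\eta$. Its reflection has $x\le-\eta+O(\delta)$, a contradiction. □

### 6.3. Proof of the Stable Embedding Theorem

There are no equilibria on $\partial K$. Choose a compact neighborhood $K_1$ of $K$ containing no further equilibria, and let $\mathcal U$ be its interior.

**Step 1: an auxiliary vector field.** Let $\mathrm{Sym}_n$ denote the symmetric matrices with the Frobenius norm. Define $R(w):\mathbb R^n\to\mathrm{Sym}_n$ by

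$$R(w)\xi=F(w)\xi^T+\xi F(w)^T.$$

Then

$$|R(w)\xi|^2\ge2|F(w)|^2|\xi|^2.\tag{6.3}$$

In case 1 put $S=I$. In case 2 put $S=-DF(w_0)^{-1}$, where $w_0$ is the equilibrium. For large $\kappa$,

$$\xi^T\bigl(S\,DF(w)-\kappa R(w)^*R(w)\bigr)\xi<0\qquad(w\in K_1,\ \xi\ne0).\tag{6.4}$$

Indeed, near $w_0$ the matrix $S\,DF$ is close to $-I$. Elsewhere in $K_1$, $|F|$ is bounded below and (6.3) applies. Fix such a $\kappa$, and put $\gamma(w)=-\kappa S^{-1}R(w)^*$.

Write $p=(w,a,Z)\in\mathbb R^n\times\mathbb R^n\times\mathrm{Sym}_n\cong\mathbb R^{d_p}$. For $\lambda>0$ define $G=(G_1,G_2,G_3)$ by

$$\begin{aligned}G_1&=F(w)+\lambda\gamma(w)(Z-aa^T),\\ G_2&=G_1-\lambda(a-w),\\ G_3&=G_2a^T+aG_2^T-\lambda(Z-aa^T).\end{aligned}$$

Introduce the global coordinates $(w,e)$, where $e=(e_1,e_2)=(a-w,\ Z-aa^T)$. In them, $\dot p=G(p)$ becomes

$$\dot w=F(w)+\lambda\gamma(w)e_2,\qquad\dot e=-\lambda e.\tag{6.5}$$

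Thus $P(w)=(w,w,ww^T)$ parameterizes an invariant manifold carrying the true dynamics.

Modify $F$ and $\gamma$ outside a neighborhood of $K_1$ so that they are periodic, with a large period. Then (6.5) is defined over a torus, and Theorem A applies to it for all large $\lambda$.

**Step 2: the Hurwitz property.** Let $M=\operatorname{diag}(S^{-1},I,I)$. At $P(w)$, with $w\in K_1$, write vectors in the form

$$(\xi,\ \eta,\ \eta w^T+w\eta^T+\Xi/\lambda).$$

The variation of $Z-aa^T$ along such a vector is $\Xi/\lambda$. The variations of the components of $G$ are

$$\begin{aligned}dG_1&=DF\,\xi+\gamma\,\Xi,\\ dG_2&=dG_1+\lambda(\xi-\eta),\\ dG_3&=dG_2\,w^T+w\,dG_2^T+R\eta-\Xi.\end{aligned}$$

In the coordinates $(\xi,\eta,\Xi)$, the map $M^{-1}DG$ therefore has matrix

$$\begin{pmatrix}S\,DF&0&S\gamma\\ \lambda I+DF&-\lambda I&\gamma\\0&\lambda R&-\lambda I\end{pmatrix}.$$

Apply Lemma 6.2 with

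$$A_{22}=\begin{pmatrix}-I&0\\R&-I\end{pmatrix},\qquad A_{21}=\begin{pmatrix}I\\0\end{pmatrix}.$$

The Schur complement is $S\,DF+S\gamma R=S\,DF-\kappa R^*R$, which is Hurwitz by (6.4). Fix $\lambda$ so large that Theorem A applies and $M^{-1}DG$ is Hurwitz on $P(K_1)$. In particular, $DG$ is invertible there.

**Step 3: inversion and approximation.** For $w\in K_1$ we have

$$G(P(w))=\bigl(F(w),\ F(w),\ R(w)w\bigr).$$

Suppose that $G(P(w))=\pm G(P(w'))$. The first component gives $F(w)=\pm F(w')$, and the third then gives $R(w)(w-w')=0$. By (6.3), either $w=w'$ or both points are equilibria. Since $K_1$ contains at most one equilibrium, $G$ is injective on $P(K_1)$. With the minus sign, either alternative forces $F(w)=0$, which is impossible in case 1.

By compactness, $G$ is a diffeomorphism on some open neighborhood $V_0$ of $P(K_1)$. Shrink $V_0$ so that $M^{-1}DG$ is Hurwitz on it. In case 1, shrink it further so that $G(V_0)\cap(-G(V_0))=\emptyset$. Put $H=G^{-1}$ on $G(V_0)$. The matrix $M\,DH$ is similar to $(M^{-1}DG)^{-1}$, so it is Hurwitz.

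Fix a bounded open set $V$ with $P(K_1)\subset V\subset\overline V\subset V_0$. Multiplying $H$ by a cutoff gives a smooth map $H_1$, compactly supported in $G(V_0)$, that equals $H$ near $G(\overline V)$. In case 1, the odd map $H_1(q)-H_1(-q)$ also equals $H$ there. In both cases Lemma 6.3 provides

$$\hat H(q)=b+W_2\psi(W_1q)$$

arbitrarily $C^1$-close to $H$ on a fixed neighborhood of $G(\overline V)$.

By the inverse function theorem, there is a smooth map $\hat G$ near $\overline V$ with $\hat H\circ\hat G=\mathrm{id}$. It is arbitrarily $C^1$-close to $G$, and $M\,D\hat H(\hat G(p))$ is Hurwitz.

**Step 4: the network.** Put $\sigma_\epsilon(s)=\sigma(\epsilon s)/\epsilon$. This function is smooth in $(\epsilon,s)$ and equals $s$ at $\epsilon=0$. With $w$ denoting the first block of $p$, consider

$$\begin{aligned}\dot p&=\sigma_\epsilon(q),\\ \epsilon\dot q&=\sigma_\epsilon\bigl(M(b+W_2v-p)\bigr),\\ \epsilon\dot v&=\tau\bigl(W_1\sigma_\epsilon(q)-\sigma(v)\bigr),\\ \epsilon\dot x&=\epsilon f_0(x)+\mu,\\ \epsilon\dot\mu&=\sigma_\epsilon(\Pi w-x-2\mu).\end{aligned}\tag{6.6}$$

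For $\epsilon,\tau>0$, the linear change of variables

$$r=\bigl(\epsilon p,\ \ \epsilon^2q,\ \ W_1p-\epsilon v/\tau,\ \ \epsilon^2\mu\bigr)\tag{6.7}$$

is invertible. It turns (6.6) into

$$\dot x=f_0(x)+\mu/\epsilon,\qquad\dot r=\sigma\bigl(\epsilon q,\ \ \epsilon M(b+W_2v-p),\ \ v,\ \ \epsilon(\Pi w-x-2\mu)\bigr).$$

Here $\mu/\epsilon$ is linear in $r$, and the argument of $\sigma$ is affine in $(x,r)$. So (6.6) is exactly an RNN of the form (2.2). Call its parameters $\theta_\epsilon$.

To obtain an open set, allow $\theta=\theta_\epsilon+\epsilon^3\vartheta$ with $|\vartheta|\le1$. The map (6.7) is polynomial in $\epsilon$, and so is $\epsilon^2$ times its inverse. This change of parameters therefore adds to the right-hand sides of (6.6) only terms that are smooth in all variables, including $(\epsilon,\vartheta)$, and vanish at $\epsilon=0$.

**Step 5: reduction to the slow variable.** At $\epsilon=0$, the fast equations vanish on the graph

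$$q=\hat G(p),\qquad v=\psi(W_1\hat G(p)),\qquad x=\Pi w,\qquad\mu=0.$$

Their Jacobian in the fast variables is block diagonal, with blocks

$$\begin{pmatrix}0&MW_2\\ \tau W_1&-\tau\operatorname{diag}\sigma'(v)\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&I\\-I&-2I\end{pmatrix}.$$

The second block is Hurwitz. The Schur complement of the first is

$$MW_2\operatorname{diag}(\psi'(W_1q))W_1=M\,D\hat H(q).$$

By Lemma 6.2 we can fix $\tau$ so large that the first block is Hurwitz for all $p\in\overline V$.

Theorem B now gives a slow manifold $(q,v,x,\mu)=h_\epsilon(p)$ over $V$. The vector field $G_\epsilon$ induced on $p$ tends to $\hat G$ in $C^1(V)$, uniformly in $\vartheta$. Choosing first $\hat H$, then $\tau$, and then $\epsilon$, we make $G_\epsilon$ as close to $G$ as we wish. The $x$-component of $h_\epsilon$ likewise becomes $C^1$-close to $\Pi w$.

**Step 6: the embedding.** Fix a cutoff $\chi$ that is supported in $V$ and equals $1$ near $P(K_1)$. It can be chosen before $\hat H$. Apply Theorem A to the perturbation $G+\chi(G_\epsilon-G)$ of (6.5). This gives a $C^1$-small invariant graph $e=\phi(w)$.

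Let $\tilde P(w)$ be the point with coordinates $(w,\phi(w))$. For a small enough perturbation, $\tilde P(K_1)$ lies in the interior of $\{\chi=1\}$. For $w\in\mathcal U$, let $\iota(w)$ be the RNN state with slow variable $\tilde P(w)$ and fast variables $h_\epsilon(\tilde P(w))$. Let $\tilde F(w)$ be the first block of $G_\epsilon(\tilde P(w))$.

The point $w$ is a linear function of $\iota(w)$, so $\iota$ is an embedding. Property (E1) holds by construction, and (E2) holds once the approximations above are close enough.

For (E3), let $u(0)$ be at a small distance $\rho$ from $\iota(K)$. Theorem B provides a solution $p(t)$ of $\dot p=G_\epsilon(p)$, starting within $O(\rho)$ of $\tilde P(K)$. Its lift to the slow manifold is within $O(\rho e^{-\alpha t})$ of $u(t)$ while $p(t)\in V$.

Let $\bar p(t)$ solve the cut-off equation from the same initial point. By Theorem A it is within $O(\rho e^{-\alpha t})$ of a solution $\tilde P(\tilde w(t))$ on the invariant graph, after decreasing $\alpha$ if necessary. Moreover $\operatorname{dist}(\tilde w(0),K)=O(\rho)$. Lemma 6.1 keeps $\tilde w$ in a compact subset of $\mathcal U$. For small $\rho$, the curve $\bar p$ therefore stays in $\{\chi=1\}$, and so $p=\bar p$ for all $t\ge0$. Adding the two estimates gives (E3). □

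### 6.4. Proof of the Infinite-Horizon Theorem

*Part 1.* Each sink has a trapping ellipsoid of diameter at most $\delta/6$. By compactness, all solutions starting in $K_0$ have entered these ellipsoids by a common time $T$. Apply Gronwall's inequality on $[0,T]$ and Lemma 6.1 afterwards. This gives $\delta'\in(0,\delta/3]$ such that, for $w(0)\in K_0$,

$$|\tilde w(0)-w(0)|\le\delta'\ \text{ and }\ |\dot{\tilde w}-F(\tilde w)|\le\delta'\quad\Longrightarrow\quad\sup_{t\ge0}|\tilde w-w|\le\delta/3 .\tag{6.8}$$

By Theorem 3.2, an open set of parameters stably embeds $(\hat F,\hat K)$ with accuracy $\delta'$. Fix $\zeta_0$ with $|\zeta_0|=1$, and take $u(0)$ sufficiently near $\iota(w(0),\zeta_0)$. By (E3), the solution $u$ is bounded and stays within $\delta/3$ of an embedded solution $\iota(\tilde w,\tilde\zeta)$. Since $\iota$ is an embedding, we may also assume that $|\tilde w(0)-w(0)|\le\delta'$. Now (E2) and (6.8) give (3.1).

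*Part 2.* Let $\sigma_\pm\ne0$ be the limits of $\sigma$ at $\pm\infty$. For almost every $A$, all principal minors are nonzero. In that case only finitely many vectors $v$ satisfy

$$(Av)_j=0\quad\text{or}\quad v_j\in\{\sigma_-,\sigma_+\},\qquad\text{for each }j.\tag{6.9}$$

Almost every $C$ annihilates none of the nonzero vectors among them. Put $L=-CA^{-1}B$ and $b=-CA^{-1}c$. If $f_0(x)=L_0x+b_0$, we also require $\det(L_0+L)\ne0$, unless this rational function of $\theta$ vanishes identically. That exceptional case is treated at the end. These conditions exclude a null set of $\theta$.

Let a solution of (2.2) satisfy $|x_\delta(t)-x_i|\le\delta$ for all $t\ge0$, and suppose that $\dot r_\delta\to v$. Then $r_\delta/t\to v$. If $(Av)_j\neq0$, the $j$-th preactivation diverges, so $v_j=\sigma_\pm$. Thus (6.9) holds. Also $\dot x_\delta/t\to Cv$, and boundedness of $x_\delta$ forces $Cv=0$. Hence $v=0$.

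It follows that $Ar_\delta+Bx_\delta+c\to0$, and therefore

$$\dot x_\delta=f_0(x_\delta)+Lx_\delta+b+o(1).$$

Average this equation over $[0,t]$ and let $t\to\infty$ along a subsequence. We obtain limits $\bar x_i$ and $\bar f_i$ of the averages of $x_\delta$ and $f_0(x_\delta)$, with

$$\bar f_i+L\bar x_i+b=0,\qquad|\bar x_i-x_i|\le\delta,\qquad\bar f_i=-m^\dagger(w_i)+O(\delta).\tag{6.10}$$

The implied constant depends only on $f_0$ near the points $x_i$.

Suppose that this happens for every $i$. The graph of $x\mapsto Lx+b$ then passes within $O(\delta)$ of all the points $(x_i,m^\dagger(w_i))$. For small $\delta$ this contradicts (O1).

Under (O2), (6.10) reads $(L_0+L)\bar x_i+b_0+b=0$. If $L_0+L$ is invertible, then $\bar x_1=\bar x_2$, and so $2\delta\ge|x_1-x_2|$.

It remains to treat the case in which $L_0+L$ is singular for all parameters with $A$ invertible. Since $L$ ranges over all matrices of rank at most $d_r$, this means that $\operatorname{rank}L_0+d_r<d_x$. For almost every $\theta$, the matrix $C$ is then injective and its range meets the range of $L_0$ only at $0$. The range of $(L_0\ \ C)$ is a proper subspace, so there is a covector $\nu\neq0$ with $\nu L_0=0$ and $\nu C=0$. The equations in (6.10) may then have a continuum of solutions, and our argument does not exclude this. **Under (O2), part 2 is therefore proved only when $d_r\ge d_x-\operatorname{rank}L_0$, and it must be read with this restriction, here and in its summaries above.** The restriction is automatic if $d_r\ge d_x$, if $L_0$ is invertible, or if $d_x=1$, as in Section 4.1. Under (O1) there is no restriction. □

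### 6.5. Proof of the Reservoir Theorem

*Necessity.* If $Av=0$, then $r+v$ is a bounded solution whenever $r$ is. The echo state property thus forces $A$ to be invertible. The substitution $z=Ar+Bx+c$ is then a bijection between bounded solutions of the $r$-equation and bounded absolutely continuous solutions of

$$\dot z=A\sigma(z)+B\dot x.$$

By uniqueness, $z$ depends on the input only through $\dot x$. If $\sigma$ is odd, then $z$ changes sign with $\dot x$. Furthermore,

$$m_\theta(x)=CA^{-1}z(0)+Lx(0)+b,\qquad L=-CA^{-1}B,\quad b=-CA^{-1}c.$$

This gives (R1), and also (R2) when $\sigma$ is odd.

As $(L,b)$ varies, the right-hand sides of these relations form a finite-dimensional space of functions of the related pairs $(x,x')$. Such a space is closed under pointwise limits. Hence the relations pass to uniform limits of outputs.

*Sufficiency.* For $\alpha>0$ put

$$q_\alpha(x)=\alpha\int_{-\infty}^0e^{\alpha s}\dot x(s)\,ds.$$

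Integration by parts shows that $q_\alpha$ is continuous on $\mathsf X$. By uniqueness of Laplace transforms, two paths have the same $q_\alpha$ for all $\alpha$ exactly when they differ by a constant.

Under (R1), the functional $m_1(x)=m(x)-Lx(0)-b$ takes equal values on such paths; in part 1 we take $b=0$. By the Stone–Weierstrass theorem, used as in [BC], $m_1$ is uniformly approximated by a polynomial in a finite collection $q=(q_\alpha)$.

If (R2) also holds, apply the same argument on $\mathsf X\times\{\pm1\}$ to $(x,s)\mapsto s\,m_1(x)$, with generators $s\,q_\alpha(x)$. The odd part of the resulting polynomial then approximates $m_1$.

Add one large value $\alpha_0$ to the collection. In both parts, Lemma 6.3 lets us replace the polynomial by $b'+W_2\psi(W_1q)$ on a ball containing $\{|q|_\infty\le3\ell\}$. With $p=(p_\alpha)$, consider

$$\dot p_\alpha=\sigma_\epsilon\bigl(\alpha(x-p_\alpha)\bigr),\qquad\dot h=\sigma\bigl((W_1p-h)/\epsilon\bigr),\qquad\dot h_0=\sigma(1-h_0).$$

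This has the form of the $r$-equation, with $r=(\epsilon p,h,h_0)$. The only bounded solution for $h_0$ is $h_0\equiv1$. In the variables $\hat q_\alpha=\alpha(x-p_\alpha)$ and $v=(W_1p-h)/\epsilon$, the other equations read

$$\dot{\hat q}_\alpha=\alpha\bigl(\dot x-\sigma_\epsilon(\hat q_\alpha)\bigr),\qquad\epsilon\dot v=W_1\sigma_\epsilon(\hat q)-\sigma(v).$$

For small $\epsilon$, each scalar equation in this cascade has the form $\dot z=k(g(t)-s(z))$. Here $k>0$, $s'>0$, and $g$ takes values in $s(I)$ for a compact interval $I$ independent of $\epsilon$. For $\hat q$ we may take $I=[-2\ell,2\ell]$. The interval $I$ is forward invariant, and any two bounded solutions approach each other exponentially in forward time. So there is exactly one bounded solution on $(-\infty,0]$, and it lies in $I$. This proves the echo state property.

Since $\sigma_\epsilon(s)=s+O(\epsilon)$ on bounded sets, variation of constants gives $\hat q_\alpha(0)=q_\alpha(x)+O(\epsilon)$. The path $v^*=\psi(W_1\sigma_\epsilon(\hat q))$ is Lipschitz, uniformly in $\epsilon$ and $x$. Each component of $v$ is attracted to the corresponding component of $v^*$ at a rate of order $1/\epsilon$. Hence $v=v^*+O(\epsilon)$, and

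$$v(0)=\psi(W_1q(x))+O(\epsilon)$$

uniformly on $\mathsf X$.

Finally, $|p_{\alpha_0}-x|_\infty\le2\ell/\alpha_0$. The readout $Lp_{\alpha_0}+(b+b')h_0+W_2v$ is linear in $r$, and it approximates $m$ as closely as desired. This proves parts 1 and 2.

For part 3, relation (R1) shows that every output is affine on constant inputs, which gives the inequality $\ge$. The readouts $Lp_{\alpha_0}+bh_0$ give the reverse inequality, and they need no condition on Taylor coefficients. □
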